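\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Llin}{\mathcal{L}_{\rm lin}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\be}{\mathbf{e}}

\title{On the Linear Plateau of Wide Networks with\\ Isometric Orthogonal Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal and Gaussian weights give the same neural tangent kernel (NTK) at infinite width, provided the orthogonal input layer is enlarged by a factor that grows with the width. We ask how a tanh-like network trains when this factor is left out, so that every layer is an isometry up to a fixed gain. For every fixed depth and training set, we prove that gradient flow at width $n$ first finds the least-squares linear predictor. It then stays within $O(1/n)$ of that predictor until time $(1-o(1))\,\tau_* n/(2\log n)$, where $\tau_*$ is the earliest blow-up time of an explicit low-dimensional equation. Under a nondegeneracy condition this time is sharp: within a window of length $O(n/\log^2 n)$, a bounded number of neurons become nonlinear and the loss drops by an amount independent of $n$. We verify the condition for scalar inputs, and for targets such as three-bit parity, where $\tau_*$ has a closed form. Width therefore delays nonlinear learning, and the delay is set by the most extreme neurons at initialization.
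\end{abstract}

\section{Introduction}

Orthogonal weights were proposed so that no layer distorts the signal passing through it \cite{saxe}, and they are the main ingredient of dynamical isometry \cite{pennington}. Huang, Du and Xu \cite{hdx} compared them with Gaussian weights by means of the neural tangent kernel \cite{jacot}. They found that the two kernels have the same infinite-width limit and stay fixed during training. When this limit is positive definite, either network fits the data in a number of steps that does not grow with the width \cite{lee}.

The comparison depends on a convention. Orthogonal initialization is defined in \cite{hdx} by $W^TW=\sigma^2I$. A note in the appendix of that paper then multiplies the $n\times n_0$ input layer by $\sqrt{n/n_0}$, in order to match the Gaussian kernel. For the network without this factor, the appendix proves a Lipschitz bound on the Jacobian and goes no further. Yet this is the network whose layers are isometries, and it is what the orthogonal initializers of PyTorch and TensorFlow produce. We call its initialization \emph{isometric} and ask how it trains when $n\gg n_0$.

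An isometry spreads the input over $n$ coordinates, so each pre-activation has size $n^{-1/2}$ and tanh acts almost as the identity. One therefore expects the infinite-width limit to be a linear network. The harder question is whether a network of large finite width ever learns anything nonlinear, and if so when and how. Our contributions are as follows.

\begin{itemize}
\item For any depth and training set, we prove that the output and the NTK follow those of a linear network of width $n_0+1$ until time $(1-o(1))T_n$, where $T_n=\tau_*n/(2\log n)$.
\item Under a nondegeneracy condition on an ordinary differential equation in $\R^{n_0+1}$, we prove that at time $(1+o(1))T_n$ the loss falls a constant below the best linear loss. The drop is produced by a bounded number of neurons.
\item We verify the condition for two families of data. When the labels have no linear component, we compute $\tau_*$ and the layer in which the nonlinear neurons appear.
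\end{itemize}

\section{Related Work}

Martens \cite{martens} proved finite-width kernel bounds for orthogonal layers, again with tall matrices rescaled. Day et al.\ \cite{day} and Guillen and Gerken \cite{guillen} computed corrections in $1/n$ around the same limiting kernel. For linear networks, Hu et al.\ \cite{hu} proved that orthogonal weights speed up convergence, and Yaras et al.\ \cite{yaras} showed that training from such weights is confined to a low-dimensional subspace. Our reduction to a narrow linear network is an instance of the latter observation. The effect studied here needs an activation that is smooth at the origin. For ReLU, homogeneity turns the isometric scaling into the feature-learning scaling of Yang and Hu \cite{yanghu}.

The closest result we know is by Chen, Luo and Wang \cite{clw}. They consider tanh-like networks with one hidden layer and Gaussian weights of variance $n^{-2\alpha}$, $\alpha>1/2$. They prove that the loss reaches a plateau at the linear fit, give a lower bound on its length that outgrows $\log n$, and study the exit by experiments and heuristics. The isometric scaling corresponds to $\alpha=1/2$. At this scaling we prove the exit, determine its time with the leading constant, and allow any depth. Rawal and DeWeese \cite{rawal} study the duration of a different plateau of deep smooth networks, the first one, which is caused by layers that suppress the signal. Chiefa et al.\ \cite{chiefa} observe numerically a linear plateau that ends when hidden units saturate. Kumar \cite{kumar} proposes release by a single neuron as a candidate mechanism in a shallow gated model.

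In shallow and tensor models it is well known that nearly independent neurons race each other and that the best initialized one wins \cite{ge,ren}. Our mechanism is of this kind, and it takes place during a slow motion along a manifold of minimizers, as in \cite{lwa}. In a deep network, however, neurons are not separate groups of parameters. A force on one neuron moves each other hidden layer by a comparable Euclidean distance, and most of our proof is spent controlling this coupling.

\section{Preliminaries}

\subsection{Networks and Parameterization}

Fix training points $(x_d,y_d)\in\R^{n_0}\times\R$, $d=1,\dots,D$, whose inputs span $\R^{n_0}$. For functions on the training set put $\langle f,g\rangle=\frac1D\sum_df(x_d)g(x_d)$. We write $|\cdot|$ for the associated norm, and also for Euclidean and Frobenius norms. The network has fixed depth $L\ge2$, hidden width $n$ and no biases:
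\[
h^1=W_1x,\qquad h^{l+1}=W_{l+1}\phi(h^l),\qquad f=h^L\in\R .
\]
The activation $\phi$ is odd and smooth, has bounded derivatives of orders one to five, and satisfies $\phi'(0)=1$. Put $\kappa=\phi'''(0)/6$; for tanh, $\kappa=-1/3$.

Fix a gain $\sigma>0$. Under \emph{isometric initialization} the weights are independent and uniformly distributed subject to
\[
W_l^TW_l=\sigma^2I\quad(1\le l<L),\qquad W_LW_L^T=\sigma^2 .
\]
The parameters $\theta=(W_l)$ follow the gradient flow $\dot\theta=-\nabla\Loss$ of $\Loss=\frac12|f-y|^2$, starting from $\theta_0$. The NTK is $\Theta_t(x,x')=\nabla_\theta f_t(x)\cdot\nabla_\theta f_t(x')$.

Let $\beta^Tx$ be the least-squares linear fit. Its residual, its loss and the cubic form of its residual are
\[
r=y-\beta^Tx,\qquad \Llin=\tfrac12|r|^2,\qquad P(u)=\kappa\,\langle r,(u^Tx)^3\rangle\quad(u\in\R^{n_0}).
\]

\subsection{A Narrow Linear Network}

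For weights of any width, define the forward and backward products
\[
U_l=W_l\cdots W_1,\qquad b_l=(W_L\cdots W_{l+1})^T,\qquad U_0=I,\qquad b_L=1,\qquad w=U_L^T .
\]
With $\phi$ replaced by the identity, the network computes $w^Tx$ and has NTK
\[
\Theta^{\rm lin}(x,x')=\sum_{l=1}^L|b_l|^2\,x^TU_{l-1}^TU_{l-1}x'.
\]
Let $p=n_0+1$, and let $M(t)=(M_l(t))$ be the gradient flow of the linear network of width $p$ started from
\[
M_1=\sigma\begin{pmatrix}I_{n_0}\\0\end{pmatrix},\qquad M_2=\dots=M_{L-1}=\sigma I_p,\qquad M_L=\sigma\be_p^T .
\]
It converges to a point $M^*$ with $w(M^*)=\beta$ (Lemma \ref{lem:narrow}). For each hidden layer $1\le l<L$ define, with all products evaluated at $M^*$,
\begin{equation}\label{eq:AB}
\begin{gathered}
A_l=\sum_{k=0}^{l-1}\sigma^{2(l-1-k)}U_k^TU_k,\qquad
B_l=\sum_{k=l+1}^{L}\sigma^{2(k-l-1)}|b_k|^2,\\
Z_l=\operatorname{diag}(A_l,B_l)^{-1/2}\,[U_l,b_l]^T\in\R^{p\times p}.
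\end{gathered}
\end{equation}
These quantities are deterministic and do not depend on $n$.

\subsection{The Equation of One Neuron}

We describe neuron $j=(l,i)$ of the wide network by the $i$-th row $u$ of $U_l$ and the $i$-th entry $b$ of $b_l$. We will show that on the plateau this pair approximately obeys
\begin{equation}\label{eq:neuron}
\dot u=b\,A_l\nabla P(u),\qquad \dot b=B_l\,P(u).
\end{equation}
In the coordinates $z=(A_l^{-1/2}u,B_l^{-1/2}b)\in\R^p$, this is gradient ascent $\dot z=\nabla q_l(z)$ on the quartic form $q_l(z)=bP(u)$. We write $z_j=z_j(\theta)$ for the coordinates of neuron $j$.

Let $\tau_l(z)\in(0,\infty]$ be the blow-up time of the solution started at $z$. Define
\begin{equation}\label{eq:tau}
\Ell_l=\{Z_l\gamma:|\gamma|\le1\},\qquad
\tau_*=\min_{1\le l<L}\ \min_{z\in\Ell_l}\tau_l(z),\qquad
T_n=\frac{\tau_*\,n}{2\log n}.
\end{equation}
The ellipsoid $\Ell_l$ appears because, after the linear phase, the neurons of layer $l$ resemble $n$ Gaussian samples, which fill out $\sqrt{2\log n/n}\;\Ell_l$. The direction $z/|z|$ of a solution performs gradient ascent of $q_l$ on the unit sphere. Our nondegeneracy condition asks that the fastest solutions do not end at a saddle or a flat maximum.

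\medskip\noindent
\textbf{Condition (ND).} $\tau_*<\infty$, and for every pair $(l,z)$ attaining the minimum in \eqref{eq:tau}, the direction of the solution converges to a local maximum of $q_l$ on the sphere with negative definite Hessian.

\section{Theoretical Results}

\subsection{The Network Stays Linear until Time $T_n$}

\begin{thm}\label{thm:plateau}
Fix $0<\tau<\tau_*$. There is a constant $C$ such that, with probability tending to one, the following holds for all $|x|,|x'|\le1$ and $0\le t\le\tau n/(2\log n)$:
\[
|f_t(x)-w(M(t))^Tx|\le C\sqrt{\frac{\log n}{n}},\qquad
|\Theta_t(x,x')-\Theta^{\rm lin}_{M(t)}(x,x')|\le\frac C{\log n}.
\]
If in addition $t\ge\log^2n$, then
\[
|f_t(x)-\beta^Tx|+|\Loss(\theta(t))-\Llin|\le C/n .
\]
\end{thm}

This theorem does not use (ND), and it allows $\tau_*=\infty$. At $t=0$ the limiting kernel is $L\sigma^{2L-2}x^Tx'$, which has rank $n_0$ and does not depend on $\phi$. The top eigenvalue of the NTK is of order one, so a unit of time is the natural unit for a gradient step. The long plateau is not an effect of how time is normalized.

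\subsection{A Few Neurons End the Plateau at Time $T_n$}

\begin{thm}\label{thm:escape}
Assume {\rm(ND)}. There are deterministic times $t_n=(1+o(1))T_n$ with the following property. For every $\epsilon>0$ there are constants $C,c,m>0$ such that, for each fixed $0<\mu_0\le c$ and all large $n$, with probability at least $1-\epsilon$:
\begin{enumerate}
\item[(a)] $|\Loss(\theta(t))-\Llin|\le C/n$ whenever $\log^2n\le t\le t_n-Cn/\log^2n$.
\item[(b)] $\Loss(\theta(t))\le\Llin-c\mu_0^4$ at some time $t$ with $|t-t_n|\le Cn/\log^2n$.
\item[(c)] At that time there is a set $S$ of at most $m$ neurons with $\sum_{j\in S}|z_j|^2=\mu_0^2$, and $|z_j|\le2\mu_0^{3/2}$ for every other neuron. The neurons of $S$ lie in layers that attain the minimum in \eqref{eq:tau}.
\end{enumerate}
\end{thm}

The loss is monotone. Hence, whenever $\epsilon_n\to0$ and $n\epsilon_n\to\infty$,
\[
\frac{\log n}{n}\,\inf\{t:\Loss(\theta(t))\le\Llin-\epsilon_n\}\longrightarrow\frac{\tau_*}2\qquad\text{in probability.}
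\]

The proofs are in the appendix. The main difficulty is that the force an extreme neuron exerts on itself is of order $(\log n/n)^{3/2}$, while the total force of the other neurons has norm of order $1/n$. We must show that almost none of the latter reaches any single neuron, along a trajectory that depends on all the weights. We do this by proving that the flow is stable under small changes of the initialization, and then combining concentration on the orthogonal group with the permutation symmetry of the neurons.

This argument works until only boundedly many neurons remain in the race, and it fails at the blow-up itself. To cross the blow-up we compare the network with a \emph{twin}, a nearby initialization whose neurons all blow up slightly later. Concentration shows that almost every initialization has a twin.

\section{Explicit Examples}

Write $\|P\|=\max_{|u|=1}P(u)$.

\begin{prop}\label{prop:examples}
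Suppose $P\ne0$.
\begin{enumerate}
\item[(a)] If $\beta=0$, then
\begin{equation}\label{eq:explicit}
T_n=\frac n{\log n}\left[\|P\|\max_{1\le l<L}\sigma^{L+2l-2}\Big(\sqrt{3l(L-l)}+\sqrt{3l(L+2l)}\Big)\right]^{-1},
\end{equation}
and the maximizing layers are those that attain the minimum in \eqref{eq:tau}. Condition {\rm(ND)} holds if the global maxima of $P$ on the unit sphere are nondegenerate.
\item[(b)] If $\sum_dx_dx_d^T$ is a multiple of the identity, then $\tau_*<\infty$. If moreover $P$ is the cube of a linear form, then {\rm(ND)} holds. In particular, {\rm(ND)} holds whenever $n_0=1$.
\item[(c)] The training sets that satisfy {\rm(ND)} form an open set.
\end{enumerate}
\end{prop}

Take $\phi=\tanh$, $\sigma=1$ and the parity $y=x_1x_2x_3$ on $\{\pm1\}^3$. Then $\beta=0$ and $P(u)=-2u_1u_2u_3$, whose maxima are nondegenerate with $\|P\|=2/(3\sqrt3)$. The plateau lasts $(1+o(1))\,n/(2\log n)$ with one hidden layer, and about $0.29\,n/\log n$ with two.

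Formula \eqref{eq:explicit} also locates the first nonlinear neurons. For $\sigma=1$ their relative depth $l/L$ maximizes the concave function $\sqrt{s(1-s)}+\sqrt{s(1+2s)}$ over the available values of $s$. As $L$ grows, it tends to $(1+\sqrt7)/4\approx0.91$, whatever the form $P$.

\section{Conclusion}

The agreement between orthogonal and Gaussian networks at large width depends on rescaling the input layer. Without the rescaling, a wide tanh-like network performs linear regression and then waits for a time of order at least $n/\log n$. Under (ND) we have determined the waiting time to leading order and shown that a few neurons end it. We have not shown that (ND) holds for all, or almost all, training sets with $\tau_*<\infty$; without it only the lower bound is proved. Our results concern gradient flow without biases and stop at the first drop of the loss. The later dynamics remain open.

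\appendix
\section{Appendix}

Constants $C,c>0$ may depend on the data, $\phi$, $L$ and $\sigma$, and $n$ is always large. For a family $z=(z_j)$ we write $\|z\|_k=(\sum_j|z_j|^k)^{1/k}$. For $j=(l,i)$ we write $q_j=q_l$. We use the scales
\[
\rho=\sqrt{2\log n/n},\qquad\delta=1/\log n,\qquad t_0=\log^2n,\qquad\text{so that}\quad 1/n=\delta\rho^2/2 .
\]

\subsection{Expansion around the Linear Network}

All parameters below lie in a convex set $\{\max_l\|W_l\|_{\rm op}\le C\}$. Let $J$ be the derivative of $\theta\mapsto f$ on the training set, and put
\[
N=f-w^Tx,\qquad e=f-\beta^Tx,\qquad R=\langle r,N\rangle,\qquad Q=\sum_jq_j(z_j).
\]
Since $r$ is orthogonal to linear functions,
\begin{equation}\label{eq:split}
\Loss=\Llin+\tfrac12|e|^2-R,\qquad\dot\theta=-J^Te+\nabla R .
\end{equation}

\begin{lem}\label{lem:expand}
The maps $f$ and $z$ are bounded and Lipschitz in $\theta$, uniformly in $n$. So are their derivatives $J$ and $Dz$, in operator norm. For $x$ in a bounded set,
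\[
|N(x)|+|\nabla_\theta N(x)|\le C\|z\|_6^3,\qquad
|R-Q|+|\nabla R-\nabla Q|\le C\|z\|_\infty^2\|z\|_6^3 .
\]
\end{lem}

\begin{proof}
Backpropagation reads $d^L=1$, $g^l=W_{l+1}^Td^{l+1}$, $d^l=\phi'(h^l)\odot g^l$ and $\nabla_{W_l}f=d^l\phi(h^{l-1})^T$, with $x$ in place of $\phi(h^0)$. Since $|v\odot v'|\le|v||v'|$, induction shows that $h^l,g^l,d^l$ are bounded and Lipschitz. The statements on $z$ follow because $U_l$ and $b_l$ are multilinear in the weights and have boundedly many columns.

Put $\varrho=\|z\|_\infty$ and $\varepsilon=\|z\|_6^3\le C\varrho^2$. Let $\psi=\phi-\mathrm{id}$ and $\bar h^l=U_lx$. We have $|\psi^{(k)}(t)|\le C|t|^{3-k}$ for $k\le2$, $|\psi(t)-\kappa t^3|\le C|t|^5$ and $|\psi'(t)-3\kappa t^2|\le Ct^4$. Forward and then backward induction give $h^l=\bar h^l+O(\varepsilon)$ and $g^l=b_l+O(\varepsilon)$ in Euclidean norm, together with
\[
\psi(h^l)=\kappa(\bar h^l)^{\odot3}+O(\varrho^2\varepsilon),\qquad
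\psi'(h^l)\odot g^l=3\kappa(\bar h^l)^{\odot2}\odot b_l+O(\varrho^2\varepsilon).
\]
Here we use that all entries of $h^l,\bar h^l,b_l$ are $O(\varrho)$. Both main terms are $O(\varepsilon)$.

Thus $f$ and $\nabla f$ equal their values for the linear network, plus terms linear in $\kappa$ of size $O(\varepsilon)$, plus $O(\varrho^2\varepsilon)$. The terms linear in $\kappa$ are the first-order terms for the activation $t+\kappa t^3$. So the one for $\nabla f$ is the gradient of the one for $f$, which is $\kappa\sum_lb_l^T(U_lx)^{\odot3}$. Pairing this with $r$ gives $Q$.
\end{proof}

A tilde marks quantities evaluated at a second parameter $\tilde\theta$.

\begin{lem}\label{lem:fast}
For any two parameters,
\begin{equation}\label{eq:two}
-(\theta-\tilde\theta)\cdot(J^Te-\tilde J^T\tilde e)\le C(|e|+|\tilde e|)\,|\theta-\tilde\theta|^2 .
\end{equation}
Along the flow, as long as $|b_1|$ is bounded below by a positive constant,
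\begin{equation}\label{eq:decay}
\tfrac d{dt}|e|^2\le-c|e|^2+C\|z\|_6^6 .
\end{equation}
Both statements also hold for the linear network, where the last term is absent.
\end{lem}

\begin{proof}
Both $J(\theta-\tilde\theta)$ and $\tilde J(\theta-\tilde\theta)$ equal $e-\tilde e+O(|\theta-\tilde\theta|^2)$. Substituting and discarding $-|e-\tilde e|^2$ gives \eqref{eq:two}.

The $W_1$-block of $J^Te$ is $b_1\langle e,x\rangle^T+O(\|z\|_6^3)$, and $e$ differs from a linear function by $N$. As the inputs span $\R^{n_0}$, we get $|J^Te|\ge c|e|-C\|z\|_6^3$. By \eqref{eq:split}, $\frac d{dt}|e|^2\le-|J^Te|^2+|\nabla R|^2$, and \eqref{eq:decay} follows.
\end{proof}

\subsection{The Linear Phase}

\begin{lem}\label{lem:narrow}
$M(t)$ converges exponentially to a point $M^*$ with $w=\beta$ and $b_1\ne0$. Any solution $M'$ that starts sufficiently near $M(0)$ satisfies $|w(M'(t))-\beta|\le C\exp(-ct)$ and $|M'(t)-M(t)|\le C|M'(0)-M(0)|$ for all $t$. The point $M^*$ depends continuously on the data.
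\end{lem}

\begin{proof}
Initially $w=0$ and $|b_1|=\sigma^{L-1}$. If $\beta=0$, then $M$ is constant.

Suppose $\beta\ne0$. We first show that $M$ is bounded, as in \cite{bah}. Differentiation shows that each matrix $M_{l+1}^TM_{l+1}-M_lM_l^T$ is conserved, so $|M_l|^2=|M_L|^2+O(1)$. Substituting the conservation laws repeatedly into $|w|^2=M_L\cdots M_1M_1^T\cdots M_L^T$ gives $|w|^2=|M_L|^{2L}+O(1+|M_L|^{2L-2})$. The loss bounds $w$, and hence $M$.

The initial gradient is nonzero, so for $t\ge1$ the loss lies a constant below its value at $w=0$. Thus $w=M_1^Tb_1$ stays away from zero, and so does $b_1$. Now \eqref{eq:decay} and $|\dot M|\le C|e|$ give exponential convergence.

In both cases, the same two inequalities show that a solution which comes close enough to $M^*$ converges exponentially, along a remaining path of length at most $C|e|$. This is uniform under small changes of the data. Together with continuity on finite time intervals, it gives the decay for $M'$ and the continuity of $M^*$. The Lipschitz bound follows from \eqref{eq:two}, since both residuals are integrable in time.
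\end{proof}

At initialization, let $V_1\in\R^{n\times p}$ consist of the columns of $W_1/\sigma$, followed by the normalized component of $b_1$ orthogonal to them. Put $V_l=W_lV_{l-1}/\sigma$ for $1<l<L$, and $V_0=I$, $V_L=1$. The law of $\theta_0$ is invariant under $W_l\mapsto O_lW_lO_{l-1}^T$, where $O_l\in SO(n)$ for hidden layers, $O_0=I$ and $O_L=1$. This map sends $V_l$ to $O_lV_l$. Hence $V_1,\dots,V_{L-1}$ are independent uniform frames, even conditionally on the signs of the determinants of the square weights.

For $j=(l,i)$ let $\rho\gamma_j$ be the $i$-th row of $V_l$. A uniform frame can be written as $\Gamma(\Gamma^T\Gamma)^{-1/2}$ with $\Gamma$ Gaussian. So with probability tending to one,
\begin{equation}\label{eq:gauss}
\max_j\big|\gamma_j-g_j/\sqrt{2\log n}\big|\le n^{-1/3},\qquad g_j\ \text{independent}\ \mathcal N(0,I_p).
\end{equation}
Write $W_{l:k}=W_l\cdots W_k$, which is the identity if $l<k$. Let $\Omega_0$ be the event that, at initialization,
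\begin{itemize}
\item $|w|\le\rho$, $\ \max_j|\gamma_j|\le1+\sqrt\delta$ and $\|\rho\gamma\|_6^3\le C/n$;
\item the set $\Hi=\{j:|\gamma_j|>0.9\}$ has at most $n^{1/5}$ elements;
\item all rows and columns of $W_{l:k}$, $2\le k\le l<L$, have $\ell^6$ norm at most $Cn^{-1/3}$.
\end{itemize}
Then $\Prob(\Omega_0)\to1$. Indeed $\mathbb E|w|^2=O(1/n)$, and the bounds on $\gamma$ follow from the Gaussian representation, with $|\Hi|\le n^{0.19+o(1)}$. The $\ell^6$ norm is $1$-Lipschitz on the sphere with mean $O(n^{-1/3})$, so the last item follows from L\'evy's inequality and a union bound.

We use the following published fact \cite[Theorem 5.17]{meckes}. A function on $SO(n)^L$ that is $1$-Lipschitz for the Frobenius metric deviates from its Haar mean by more than $t$ with probability at most $2\exp(-cnt^2)$. Fixing the signs of the determinants splits the space of initializations into $2^{L-2}$ \emph{components}, each a Lipschitz image of $SO(n)^L$. So there is a constant $C_*$ with the following property, where two initializations are called \emph{close} if $|\theta_0-\tilde\theta_0|\le C_*\rho$:
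\begin{equation}\label{eq:close}
\parbox{0.85\textwidth}{if two subsets of one component each have conditional probability at least $n^{-20}$, then some point of the first is close to some point of the second.}
\end{equation}

\begin{lem}\label{lem:linear}
On $\Omega_0$, for $t\le t_0$ we have $|\theta(t)-\theta_0|\le C$, $\|z\|_6^3\le C/n$ and
\[
[U_l,b_l](\theta(t))=V_l\,[U_l,b_l](M(t))+O(\rho).
\]
At time $t_0$ we have $|e|\le C/n$, $|b_1|\ge c$ and $\max_j|z_j/\rho-Z_l\gamma_j|\le n^{-1/3}$. Close initializations in $\Omega_0$ satisfy $|\theta(t_0)-\tilde\theta(t_0)|\le C\rho$ and $\|\gamma-\tilde\gamma\|_2\le C$.
\end{lem}

\begin{proof}
Put $M'_l(0)=V_l^TW_l(0)V_{l-1}$. Then $W_l(0)V_{l-1}=V_lM'_l(0)$ and $W_l(0)^TV_l=V_{l-1}M'_l(0)^T$. Also $|M'(0)-M(0)|\le C|w|\le C\rho$. Substitution shows that the flow $\theta^{\rm lin}$ of the wide \emph{linear} network is
\[
W^{\rm lin}_l(t)=W_l(0)+V_l\big(M'_l(t)-M'_l(0)\big)V_{l-1}^T ,
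\]
and that $[U_l,b_l](\theta^{\rm lin})=V_l[U_l,b_l](M')$. In particular $\|z(\theta^{\rm lin})\|_6^3\le C/n$.

While $|\theta-\theta^{\rm lin}|\le n^{-1/2}$, the same bound holds for $z(\theta)$. By Lemma \ref{lem:expand}, $\theta$ then solves the equation of the linear network up to an error $C/n$, and \eqref{eq:two} gives
\[
\tfrac d{dt}|\theta-\theta^{\rm lin}|\le C\big(\exp(-ct)+n^{-1/2}\big)|\theta-\theta^{\rm lin}|+C/n .
\]
Hence $|\theta-\theta^{\rm lin}|\le Ct_0/n$ on $[0,t_0]$. With Lemma \ref{lem:narrow} this proves the claims on $U_l$, $b_l$ and $z$. Applying \eqref{eq:decay} on $[t_0/2,t_0]$ gives $|e(t_0)|\le C/n$. Finally, on $\Omega_0$ the frames are Lipschitz functions of $\theta_0$, and by \eqref{eq:two} so is $\theta^{\rm lin}(t_0)$.
\end{proof}

\subsection{Properties of the Neuron Equation}

The first lemma is a perturbed form of the monotonicity of normalized values along homogeneous gradient flows; compare \cite{lyuli}.

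\begin{lem}\label{lem:cone}
Let $q$ be a quartic form. Suppose $|\dot v-\nabla q(v)|\le\chi(t)|v|^3$, and $q(v)\ge2\alpha|v|^4>0$ initially. As long as $\chi\le\alpha$ and $\int\chi^2|v|^2dt\le\alpha$, we have $q(v)\ge\alpha|v|^4$ and $\frac d{dt}|v|\ge3\alpha|v|^3$.
\end{lem}

\begin{proof}
Let $\omega=v/|v|$, and let $g$ be the norm of the spherical gradient of $q$ at $\omega$. Then $\frac d{dt}q(\omega)\ge|v|^2(g^2-\chi g)\ge-\chi^2|v|^2/4$ and $\frac d{dt}|v|\ge(4q(\omega)-\chi)|v|^3$.
\end{proof}

Along an exact solution, $\frac d{dt}|z|^2=8q_l(z)$. So a solution blows up if and only if $q_l$ becomes positive on it. From then on, Lemma \ref{lem:cone} bounds the remaining time by $C|z|^{-2}$, also for nearby solutions. With continuous dependence on finite intervals, this shows that $\lambda_l=1/\tau_l$ is continuous, jointly in $z$ and the coefficients of $q_l$. It is also homogeneous of degree two in $z$. In particular the minimum in \eqref{eq:tau} is attained.

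From now on $\zeta(s)$ denotes an exact solution of $\partial_s\zeta=\nabla q_l(\zeta)$.

\begin{lem}\label{lem:profile}
Assume {\rm(ND)}. There are $\eta,c_0,c_1>0$, with $\eta\le\min(1,\tau_*)/10$, such that the following holds. Suppose $\zeta(0)\in(1+\eta)\Ell_l$ and $\tau_l(\zeta(0))\le\tau_*+\eta$. Then layer $l$ attains the minimum in \eqref{eq:tau}, and with $a=\tau_l(\zeta(0))-s$,
\[
\frac{8c_1^2}a\le|\zeta|^2\le\frac Ca,\qquad
\lambda_{\max}\big(\nabla^2q_l(\zeta)\big)\le\frac3{2a}+Ca^{c-1}.
\]
Moreover $q_l(\zeta)\ge4c_0|\zeta|^4$ when $a\le c$.
\end{lem}

\begin{proof}
As $\eta\to0$, these starting points approach the compact set of minimizers. In the time $\varsigma=\int|\zeta|^2ds$, the direction $\omega$ follows the spherical gradient of $q_l$, and $\partial_\varsigma\log|\zeta|=4q_l(\omega)$. By (ND), each minimizer has a neighborhood from which $|\omega-\omega_*|\le C\exp(-c\varsigma)$ uniformly. Here $\omega_*$ is a nondegenerate maximum with value $q_*>0$. Finitely many such neighborhoods suffice.

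It follows that $|\zeta|$ is comparable to $\exp(4q_*\varsigma)$. Since $a=\int_\varsigma^\infty|\zeta|^{-2}d\varsigma$, it is also comparable to $a^{-1/2}$, and $8q_*|\zeta|^2a=1+O(a^c)$. The matrix $\nabla^2q_l(\omega_*)$ has eigenvalue $12q_*$ along $\omega_*$. On the tangent space it equals the spherical Hessian plus $4q_*I$. Its top eigenvalue is therefore $12q_*$, and the claims follow.
\end{proof}

We now fix a time horizon $\tau$ in one of two settings.
\begin{itemize}
\item \emph{Setting I.} $\tau<\tau_*$ is fixed, $\eta$ satisfies $(1+\eta)^2\tau<\tau_*$, and constants may depend on $\tau$.
\item \emph{Setting II.} (ND) holds and $\tau_*/2\le\tau\le\tau_*+\eta/2$. Here $\tau$ may depend on $n$, and constants do not depend on $\tau$.
\end{itemize}
Write $a=\tau-s$. In both settings, every solution that starts in $(1+\eta)\Ell_l$ and exists on $[0,\tau)$ satisfies, with $0<c<1$,
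\begin{equation}\label{eq:regular}
|\zeta|^2\le C/a,\qquad\lambda_{\max}\big(\nabla^2q_l(\zeta)\big)\le\frac3{2a}+Ca^{c-1}.
\end{equation}
Indeed, either Lemma \ref{lem:profile} applies, or the solution is bounded on $[0,\tau]$ by compactness. We call these solutions \emph{regular}.

\begin{lem}\label{lem:stable}
Let $\zeta$ be regular and let $\partial_sv=\nabla q_l(v)+X$. If
\[
|v(0)-\zeta(0)|+\int_0^sa^{3/2}|X|\le\varepsilon\le c\,a(s),
\]
then $|v(s)-\zeta(s)|\le C\varepsilon a^{-3/2}$. Any two regular solutions satisfy $|\zeta-\tilde\zeta|\le Ca^{-3/2}|\zeta(0)-\tilde\zeta(0)|$. Under {\rm(ND)}, $\min(\tau_l,\tau_*+\eta/2)$ is Lipschitz on $(1+\eta)\Ell_l$.
\end{lem}

\begin{proof}
Put $Y=a^{3/2}|v-\zeta|$. While $Y\le a$, \eqref{eq:regular} gives
\[
\partial_sY\le C(a^{c-1}+a^{-2}Y)\,Y+a^{3/2}|X| .
\]
While also $\int a^{-2}Y\le1$, Gronwall's inequality gives $Y\le C\varepsilon$. Both provisos then persist, because $\varepsilon\le ca$.

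The second claim follows from the first if $|\zeta(0)-\tilde\zeta(0)|\le ca$, and from $|\zeta|+|\tilde\zeta|\le Ca^{-1/2}$ otherwise. For the third, take $\tau=\min(\tau_l(\zeta(0)),\tau_*+\eta/2)$. By the first claim, a solution that starts within $\varepsilon$ of $\zeta(0)$ survives until time $\tau-\varepsilon/c$.
\end{proof}

Let $\zeta_j$ be the solution started at $Z_l\gamma_j$, and let $\tau_j$ be its blow-up time.

\begin{lem}\label{lem:extreme}
Assume {\rm(ND)}. There are deterministic numbers $\bar\tau_n\to\tau_*$ such that the counts $\mathcal K(k)=\#\{j:\tau_j\le\bar\tau_n+k\delta\}$ have the following properties, conditionally on any component. For each real $k$, the sequence $\mathcal K(k)$ is tight and $\liminf_n\Prob(\mathcal K(k)=0)>0$. Moreover
\[
\lim_{k\to\infty}\liminf_{n\to\infty}\Prob\big(\mathcal K(-k)=0<\mathcal K(k)\big)=1 .
\]
\end{lem}

\begin{proof}
By \eqref{eq:gauss} and Lemma \ref{lem:stable}, replacing $\gamma_j$ by $g_j/\sqrt{2\log n}$ changes the relevant times by $o(\delta)$. So we may take $\tau_j=2\log n/\lambda_l(Z_lg_j)$, and these are independent.

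Let $\Psi(\lambda)=\sum_l\Prob(\lambda_l(Z_lg)\ge\lambda)$, which is continuous for $\lambda>0$. We have $\lambda_l(Z_lg)=|g|^2\lambda_l(Z_lg/|g|)$. The two factors are independent, and the second is a continuous function of the direction with maximum $1/\tau_*$ over all layers. Hence $\Psi(\lambda)=\exp(-\lambda(\tau_*+o(1))/2)$ as $\lambda\to\infty$. Directions where the second factor is below $1/(2\tau_*)$ contribute a vanishing fraction of $\Psi$.

Choose $\bar\lambda_n$ with $n\Psi(\bar\lambda_n)=1$ and put $\bar\tau_n=2\log n/\bar\lambda_n$, which tends to $\tau_*$. As $t\to\infty$, the ratio $\Prob(|g|^2\ge t-h)/\Prob(|g|^2\ge t)$ tends to $\exp(h/2)$, locally uniformly in $h$. So all limit points of $n\Psi(\bar\lambda_n-h)$ lie between $\exp(h\tau_*/2)$ and $\exp(h\tau_*)$. With $h=2k/\tau_*^2+o(1)$, this quantity is the mean of $\mathcal K(k)$. The claims follow, since $\mathcal K(k)$ is a sum of independent indicators with vanishing probabilities.
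\end{proof}

\subsection{The Plateau}

The next lemma converts stability in the initialization into a bound on every neuron.

\begin{lem}\label{lem:spread}
Let $\Good$ be an event invariant under permutations of the neurons within each layer. Let $Y_j\ge0$ be functions on $\Good$ that are permuted accordingly. Suppose $\sum_jY_j^2\le n\alpha^2$ on $\Good$, and $|Y_j-\tilde Y_j|\le\alpha$ for all $j$ and all close pairs in $\Good$. Then $\Prob(\Good,\ \max_jY_j>3\alpha)\le n^{-10}$.
\end{lem}

\begin{proof}
Condition on a component. Even permutations preserve it and act transitively on each layer, so $\Prob(\Good,Y_j>2\alpha)\le\Prob(\Good)/4$. If $\Prob(\Good,Y_j>3\alpha)\ge n^{-20}$, it follows that $\Prob(\Good,Y_j\le2\alpha)\ge n^{-20}$ as well. Then \eqref{eq:close} gives a close pair that contradicts the hypothesis. A union bound over $j$ finishes the proof.
\end{proof}

Put $G_{jj'}=Dz_j\,Dz_{j'}^T$ and $X_j=\sum_{j'\ne j}G_{jj'}\nabla q_{j'}(z_{j'})$. Thus $X_j$ is the force of the other neurons on neuron $j$. By \eqref{eq:split} and Lemma \ref{lem:expand},
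\begin{equation}\label{eq:zdot}
\dot z_j=G_{jj}\nabla q_j(z_j)+X_j-(Dz_jJ^T)e+O(\|z\|_\infty^2\|z\|_6^3).
\end{equation}
The matrix $G$ is bounded and Lipschitz in operator norm. H\"older's inequality with exponents $6,3,2$ therefore gives
\begin{equation}\label{eq:holder}
|X_j-\tilde X_j|\le C\Big(\|(\tilde G_{jj'})_{j'\ne j}\|_6\,(\|z\|_6+\|\tilde z\|_6)^2+\|z\|_6^3\Big)|\theta-\tilde\theta| .
\end{equation}
We rescale by $s=\rho^2(t-t_0)$ and $v_j=z_j/\rho$, which leaves the neuron equation unchanged. Put $\Lambda=a^{-8/5}$ and $\Omega_\tau=\Omega_0\cap\{\min_j\tau_j\ge\tau\}$. On $\Omega_\tau$ every $\zeta_j$ is regular.

\begin{prop}\label{prop:tube}
In either setting there are constants $C_1,K_0$ and an event $\Omega'_\tau\subset\Omega_\tau$, with $\Prob(\Omega_\tau\setminus\Omega'_\tau)\to0$, on which the following hold for all $j$ and $0\le s\le\tau-K_0\delta$:
\begin{gather}
|v_j-\zeta_j|\le C_1\delta a^{-3/2},\label{eq:t1}\\
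\|z\|_6^3+|e|\le C/n,\qquad|\theta-\theta(t_0)|\le C\delta,\label{eq:t2}\\
|G_{jj}-I|\le C\delta,\qquad\|(G_{jj'})_{j'\ne j}\|_6\le Cn^{-1/3},\label{eq:t3}\\
|X_j|\le C\Lambda\rho/n,\qquad|Dz_jJ^T|\le C\Lambda\rho .\label{eq:t4}
\end{gather}
On the same interval, close initializations in $\Omega'_\tau$ satisfy
\begin{equation}\label{eq:t5}
|\theta-\tilde\theta|\le C\Lambda\rho .
\end{equation}
\end{prop}

\begin{proof}
We first describe $G$. Let $j=(l,i)$ and $j'=(l',i')$. Before the constant normalization by $A_l$ and $B_l$, the $uu$, $bb$ and $ub$ parts of $G_{jj'}$ are
\begin{gather*}
\sum_{k\le\min(l,l')}(W_{l:k+1}W_{l':k+1}^T)_{ii'}\,U_{k-1}^TU_{k-1},\qquad
\sum_{k>\max(l,l')}(W_{k-1:l+1}^TW_{k-1:l'+1})_{ii'}\,|b_k|^2,\\
\sum_{l'<k\le l}(W_{l:k+1}b_k)_i\;U_{k-1}^TW_{k-1:l'+1}\be_{i'} .
\end{gather*}
Define $G^\circ$ by dropping the mixed parts and evaluating the factors $(\cdots)_{ii'}$ at $\theta_0$. While $|\theta-\theta_0|\le C$, the matrix $G-G^\circ$ is bounded and Lipschitz in $(\theta,\theta_0)$ in \emph{Frobenius} norm.

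The factors $(\cdots)_{ii'}$ contain only square weights, which are initially $\sigma$ times orthogonal. So $G^\circ_{jj'}$ vanishes for distinct neurons of one layer. For $l>l'$ it equals $(W_{l:l'+1}(0))_{ii'}$ times a bounded matrix. By \eqref{eq:AB} and Lemma \ref{lem:linear}, $G^\circ_{jj}=I+O(\rho+|\theta-\theta(t_0)|)$.

We argue by continuity in $s$. Put $E=C_1\delta a^{-3/2}$ and take $K_0\ge C_1$, so that
\begin{equation}\label{eq:E}
E\le a^{-1/2},\qquad\int a^{-1/2}E\,ds\le1 .
\end{equation}
The constants $C$ below depend on $E$ only through \eqref{eq:E}, so they do not depend on $C_1$ or $K_0$. Let $\Good_s$ be the set of $\theta_0\in\Omega_\tau$ for which the following hold on $[0,s]$:
\begin{enumerate}
\item[(B1)] $|\theta-\theta(t_0)|\le\sqrt\delta$;
\item[(B2)] $|v_j-\zeta_j|\le E$ for all $j$, and $|v_j-\zeta_j|\le1$ for $j\notin\Hi$;
\item[(B3)] every block row of $G-G^\circ$ has Frobenius norm at most $n^{-1/3}$.
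\end{enumerate}
These events are invariant under permutations of neurons.

\medskip\noindent
\emph{Step 1: \eqref{eq:t2} and \eqref{eq:t3} hold on $\Good_s$.}
For $j\notin\Hi$ we have $\tau_j\ge\tau_*/0.81$, while $\tau\le1.1\tau_*$. By compactness these $\zeta_j$ are bounded on $[0,\tau]$, and so $|\zeta_j|\le C|\gamma_j|$. The at most $n^{1/5}$ neurons of $\Hi$ have $|\zeta_j|+|v_j|\le C\delta^{-1/2}$. Hence $\|\rho\zeta\|_6^3\le C/n$.

Let $d=(z_j-\rho\zeta_j)_{j\notin\Hi}$, and let $\bar d$ be the running maximum of $\|d\|_2$. By Lemma \ref{lem:linear}, $\bar d(t_0)\le C\rho$. By (B2), $\|d\|_6^3\le\|d\|_\infty^2\|d\|_2\le\rho^2\bar d$. By (B1), $|b_1|\ge c$, so \eqref{eq:decay} applies. Together these give
\[
\|z\|_6^3+|e|+|\dot\theta|+\|\dot d\|_2\le C(1/n+\rho^2\bar d).
\]
The time interval has length at most $C\rho^{-2}$, so Gronwall's inequality gives $\bar d\le C\delta$. This proves \eqref{eq:t2}. Then \eqref{eq:t3} follows from (B3), the form of $G^\circ$ and the definition of $\Omega_0$.

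\medskip\noindent
\emph{Step 2: \eqref{eq:t5} holds for close pairs in $\Good_s$.}
Let $\xi=\theta-\tilde\theta$ and $\Delta=|\xi|^2/\rho^2$. By Lemma \ref{lem:linear}, $\Delta(0)\le C$, and by Step 1, $|\xi|\le C\delta$. Both $Dz\,\xi$ and $D\tilde z\,\xi$ equal $z-\tilde z+O(|\xi|^2)$. So \eqref{eq:split}, \eqref{eq:two}, \eqref{eq:t2} and Lemma \ref{lem:expand} give
\[
\tfrac12\partial_s\Delta\le C(1+\Delta)+\sum_jI_j,\qquad
I_j=(v_j-\tilde v_j)\cdot\big(\nabla q_j(v_j)-\nabla q_j(\tilde v_j)\big).
\]
Outside $\Hi\cup\tilde\Hi$ both points are bounded, so those terms sum to at most $C\Delta$. For $j\in\Hi\cup\tilde\Hi$ there are two cases.
\begin{itemize}
\item If $|v_j-\tilde v_j|\le4E$, the segment between the two points lies within $5E$ of $\zeta_j$. By \eqref{eq:regular},
\[
I_j\le\Big(\frac3{2a}+Ca^{c-1}+Ca^{-1/2}E\Big)|v_j-\tilde v_j|^2 .
\]
\item Otherwise $|v_j-\tilde v_j|\le2|\zeta_j-\tilde\zeta_j|$, and Lemma \ref{lem:stable} gives $I_j\le Ca^{-4}|\gamma_j-\tilde\gamma_j|^2$. By Lemma \ref{lem:linear}, these terms sum to at most $Ca^{-4}$.
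\end{itemize}
By \eqref{eq:t3}, the restriction of $G$ to $\Hi\cup\tilde\Hi$ has norm at most $1+C\delta+Cn^{1/5-1/3}$. Therefore $\sum_{j\in\Hi\cup\tilde\Hi}|v_j-\tilde v_j|^2\le(1+o(1))\Delta$. Altogether,
\[
\partial_s\Delta\le\Big(\frac{16}{5a}+Ca^{c-1}+Ca^{-1/2}E\Big)\Delta+Ca^{-4}.
\]
By \eqref{eq:E} and the integrability of $a^{-4/5}$, the quantity $a^{16/5}\Delta$ is bounded. This is \eqref{eq:t5}.

\medskip\noindent
\emph{Step 3: bounds on each neuron.}
Apply Lemma \ref{lem:spread} on $\Good_s$ to three families evaluated at time $s$. The first two are the norms of the block rows of $G-G^\circ$ and of $Dz\,J^T$. Both matrices are bounded and Lipschitz in Frobenius norm, so Step 2 lets us take $\alpha=C\Lambda\rho$. The third is $|X_j|$. Here $\sum_j|X_j|^2\le C\|z\|_6^6\le C/n^2$, and \eqref{eq:holder} with Steps 1 and 2 lets us take $\alpha=C\Lambda\rho/n$.

Take a union bound over a grid of values of $s$ with mesh $n^{-3}$. Between grid points $\theta$ moves by at most $Cn^{-3}$. Thus, outside one event of probability $o(1)$, membership in $\Good_s$ implies \eqref{eq:t4} and bounds the rows in (B3) by $C\Lambda\rho$. At $s=0$ the bound on these rows needs only Lemma \ref{lem:linear}, so we also obtain it on all of $\Omega_\tau$, outside a further such event. Let $\Omega'_\tau$ be what remains of $\Omega_\tau$. On it, (B1)--(B3) hold strictly at $s=0$.

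\medskip\noindent
\emph{Step 4: closing the argument.}
On $\Omega'_\tau\cap\Good_s$, dividing \eqref{eq:zdot} by $\rho^3$ gives
\[
|\partial_sv_j-\nabla q_j(v_j)|\le C\delta a^{-3/2}+C\delta\Lambda+C\rho\le C\delta\Lambda .
\]
Since $a^{3/2}\Lambda$ is integrable, Lemma \ref{lem:stable} gives $|v_j-\zeta_j|\le C\delta a^{-3/2}$ once $K_0$ is large. Choose $C_1$ to be twice this constant. For $j\notin\Hi$, Gronwall's inequality on a bounded set gives $|v_j-\zeta_j|\le C(n^{-1/3}+\delta\int\Lambda\,ds)\le C\delta^{2/5}$. So (B2) holds strictly. Steps 1 and 3 show the same for (B1) and (B3). By continuity, all three hold up to $s=\tau-K_0\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plateau}]
Use Setting I with a horizon slightly larger than the given $\tau$. For large $n$, homogeneity of $\lambda_l$ shows that no $\zeta_j$ blows up before this horizon on $\Omega_0$. So Proposition \ref{prop:tube} applies with probability tending to one.

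Throughout the interval $\|z\|_6^3\le C/n$. By Lemma \ref{lem:expand}, $f$ and $\Theta$ are within $C/n$ of those of the linear network with the same weights. For $t\le t_0$ the claims follow from Lemma \ref{lem:linear}. For $t\ge t_0$ they follow from \eqref{eq:t2}, \eqref{eq:split} and $|w-\beta|\le C(|e|+|N|)$.
\end{proof}

\subsection{The Escape}

\begin{proof}[Proof of Theorem \ref{thm:escape}]
Put $t_n=t_0+\bar\tau_n\rho^{-2}$. An interval of length $\delta$ in $s$ has length $n/(2\log^2n)$ in $t$.

\medskip\noindent
\emph{Step 1: constants and the twin.}
By Lemma \ref{lem:extreme}, choose $k_0$ such that $|\min_j\tau_j-\bar\tau_n|\le k_0\delta$ with probability at least $1-\epsilon/3$. Put $\tau=\bar\tau_n-k_0\delta$. Let $C_2\ge1$ satisfy $2|\nabla q_l(z)|\le C_2|z|^3$ for all $l$ and $z$. Choose, in this order,
\[
K_1=1+\frac1{c_0c_1^2},\qquad 0<\epsilon_1\le c_1\ \text{ with }\ 64C_2K_1\epsilon_1^2\le1,\qquad K\ge\max(K_0,2k_0)\ \text{ large}.
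\]
Put $\rho_1=\rho/\sqrt{K\delta}$, and let $t_1$ correspond to $s_1=\tau-K\delta$. We call $[t_1,t_1+K_1\rho_1^{-2}]$ the \emph{window}. It ends at $s=\tilde\tau-K\delta$, where $\tilde\tau=\tau+K_1K\delta$.

At a cost $o(1)$ in probability we may assume $\theta_0\in\Omega'_\tau$. Part (a) then follows from \eqref{eq:t2} and \eqref{eq:split}.

By Lemma \ref{lem:extreme} and Proposition \ref{prop:tube}, the event $\Omega'_\tau\cap\Omega'_{\tilde\tau}$ has probability bounded below in each component. By \eqref{eq:close}, we may therefore assume that $\theta_0$ is close to some $\tilde\theta_0$ in this event. This is the twin. It satisfies \eqref{eq:t1}--\eqref{eq:t4} with horizon $\tilde\tau$ throughout the window, and in particular $\|\tilde z\|_\infty\le C\rho_1$ there. Put $\xi=\theta-\tilde\theta$. By \eqref{eq:t5} with horizon $\tau$,
\[
|\xi(t_1)|\le\mm_1:=C\rho\,\delta^{-8/5}.
\]

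\medskip\noindent
\emph{Step 2: the neurons in the race.}
Let $S=\{j:|z_j(t_1)|\ge\epsilon_1\rho_1\}$. At time $t_1$, \eqref{eq:t1} gives $|z_j-\rho\zeta_j|\le C_1\rho_1/K$. For $K$ large, this is a small relative error on $S$. In particular $|\zeta_j(s_1)|^2\ge\epsilon_1^2/(4K\delta)$ for $j\in S$. This tends to infinity, so Lemma \ref{lem:profile} applies to these solutions. Hence each $j\in S$ lies in a minimizing layer and satisfies
\[
\tau_j\le s_1+CK\delta/\epsilon_1^2,\qquad q_j(z_j(t_1))\ge2c_0|z_j(t_1)|^4 .
\]
By Lemma \ref{lem:extreme}, there is $m$ such that $|S|\le m$ except with probability $\epsilon/3$. The neuron $j_*$ with the smallest $\tau_j$ has $\tau_{j_*}-s_1\le2K\delta$. By Lemma \ref{lem:profile}, $|z_{j_*}(t_1)|\ge c_1\rho_1$, so $j_*\in S$.

The rest of the proof is deterministic, and constants may now depend on $K$ and $m$. Define
\[
\mu=\Big(\sum_{j\in S}|z_j|^2\Big)^{1/2},\qquad\nu=\max_{j\notin S}|z_j|,\qquad
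\mm(t)=\max\Big(\mm_1,\ \sup_{[t_1,t]}|\xi|\Big),
\]
and $Q_S=\sum_{j\in S}q_j(z_j)$. At time $t_1$ we have $Q_S\ge2c_2\mu^4$, where $c_2=c_0/m$.

\medskip\noindent
\emph{Step 3: the neuron equation in the window.}
While $\mm$ is below a small constant, comparison with the twin and \eqref{eq:decay} give
\begin{gather*}
\|z\|_6\le C(n^{-1/3}+\mm),\qquad\|z\|_\infty\le C\mm,\qquad|e|\le C(1/n+\mm^3),\\
|G_{jj}-I|\le C(\delta+\mm),\qquad|Dz_jJ^T|\le C\mm .
\end{gather*}
Also $|\tilde X_j|\le C\mm_1/n$. By \eqref{eq:holder} and $n^{-1/3}\mm^3\le\mm/n+\mm^4$, it follows that $|X_j|\le C(\mm/n+\mm^4)$. Substituting into \eqref{eq:zdot}, we obtain for every $j$
\begin{equation}\label{eq:window}
|\dot z_j-\nabla q_j(z_j)|\le C\delta|z_j|^3+F,\qquad F=C(\mm/n+\mm^4).
\end{equation}

\medskip\noindent
\emph{Step 4: only $S$ grows.}
We claim that there is a constant $C_3$ such that, within the window and as long as $\mu\le\mu_0$,
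\begin{equation}\label{eq:boot}
\mm\le C_3(\mm_1+\mu).
\end{equation}
Assume this up to some time. Below, $C'$ denotes constants that may depend on $C_3$, while $C$ does not. We take $\mu_0$ small in terms of $C'$, and then $n$ large.

We have $\mm_1^4\le\mm_1/n\le C\delta^{9/10}\rho_1^3$ and $1/n\le C\delta^2\rho_1^2$. So, while $\mu\ge c_1\rho_1/2$,
\begin{equation}\label{eq:F}
F\le C'(\delta^{9/10}\rho_1^2\,\mu+\mu^4).
\end{equation}
Thus $(z_j)_{j\in S}$ follows the gradient of $Q_S$ with relative error $\chi\le C'(\delta^{9/10}+\mu)$, in the sense of Lemma \ref{lem:cone}. As long as $\dot\mu\ge3c_2\mu^3$,
\[
\int\chi^2\mu^2\,dt\le C\int\chi^2\,\frac{d\mu}\mu\le C'(\delta^{9/5}\log n+\mu_0^2)\le c_2/2 .
\]
So the provisos of that lemma never fail, and
\begin{equation}\label{eq:growth}
Q_S\ge c_2\mu^4,\qquad\dot\mu\ge3c_2\mu^3 .
\end{equation}
In particular $\int\mu\,dt\le C/\rho_1$, and $\int\mu^k\,dt\le C\mu^{k-2}$ for $k\ge3$. By \eqref{eq:F}, $F\le\mu^3$ and $\int F\,dt\le o(\rho_1)+C'\mu^2$.

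Next we show that
\begin{equation}\label{eq:nu}
\nu\le2\epsilon_1\rho_1+\mu^{3/2}.
\end{equation}
By \eqref{eq:window}, $|\dot z_j|\le C_2|z_j|^3+F$. As long as \eqref{eq:nu} holds, integration gives
\[
\nu\le\epsilon_1\rho_1+32C_2K_1\epsilon_1^3\rho_1+C\mu^{5/2}+o(\rho_1)+C'\mu^2 .
\]
By the choice of $\epsilon_1$ and $\mu_0$ this is strictly smaller than the right side of \eqref{eq:nu}, so \eqref{eq:nu} persists.

Finally we bound $\xi$. Separating $S$ from the other neurons gives
\[
\big\|\big(\nabla q_j(z_j)-\nabla q_j(\tilde z_j)\big)_j\big\|_2\le C\mu^3+C(\nu+\rho_1)^2|\xi| .
\]
By \eqref{eq:two}, Lemma \ref{lem:expand} and Step 3, all other contributions to $\frac d{dt}|\xi|$ are at most $CF\le C\mu^3$. Hence
\[
\tfrac d{dt}|\xi|\le C(\rho_1^2+\mu^3)|\xi|+C\mu^3 .
\]
The coefficient of $|\xi|$ has bounded integral, so $\mm\le C(\mm_1+\mu)$. Taking $C_3$ to be twice this constant proves \eqref{eq:boot} by continuity.

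\medskip\noindent
\emph{Step 5: $\mu$ reaches $\mu_0$ within the window.}
Suppose it does not. Then \eqref{eq:growth} holds on the whole window. Since $\mu$ stays finite, this forces $\mu\le C\rho_1$ on $[t_1,t_1+(K_1-1)\rho_1^{-2}]$. On that interval $F=o(\rho_1^3)$. So Lemma \ref{lem:cone} applies to $z_{j_*}$ alone, with $\chi=o(1)$, and gives $\frac d{dt}|z_{j_*}|\ge3c_0|z_{j_*}|^3$. Then $z_{j_*}$ blows up within time $(6c_0c_1^2\rho_1^2)^{-1}<(K_1-1)\rho_1^{-2}$, a contradiction.

\medskip\noindent
\emph{Step 6: the loss.}
Consider the first time at which $\mu=\mu_0$. Part (c) follows from Step 2 and \eqref{eq:nu}. At this time $\mm\le C\mu_0$, so $|e|\le C\mu_0^3$ and $|R-Q|\le C\mu_0^5$. Moreover
\[
|Q-Q_S|\le C\sum_{j\notin S}|z_j|^4\le C\|\tilde z\|_4^4+C(\nu+\rho_1)^2|\xi|^2\le o(1)+C\mu_0^5 .
\]
By \eqref{eq:split} and \eqref{eq:growth}, $\Loss\le\Llin-c_2\mu_0^4+C\mu_0^5+o(1)$. This proves (b).
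\end{proof}

\subsection{The Examples}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
(a) Here $M^*=M(0)$. So $A_l=AI$ and $B_l=B$, where $A=l\sigma^{2l-2}$ and $B=(L-l)\sigma^{2(L-l-1)}$. The ellipsoid $\Ell_l$ corresponds to $\sigma^{-2l}|u|^2+\sigma^{-2(L-l)}b^2\le1$. Equation \eqref{eq:neuron} gives
\[
\tfrac d{dt}|u|\le3A\|P\|\,|b||u|^2,\qquad\tfrac d{dt}|b|\le B\|P\|\,|u|^3 .
\]
Therefore $\lambda=\|P\|\big(3A|b||u|+\sqrt{3AB}\,|u|^2\big)$ satisfies $\dot\lambda\le\lambda^2$. A blow-up makes $u$, and hence $\lambda$, unbounded. So the blow-up time is at least $1/\lambda(0)$.

Suppose $u,b\ne0$ initially. Equality requires $bP(u)=\|P\||b||u|^3$ at time zero. Conversely, in that case $\nabla P(u)$ is parallel to $u$, the direction of $u$ never changes, and $\dot\lambda=\lambda^2$.

The maximum of $\alpha g_1^2+\alpha'g_1g_2$ on the unit disc is $\frac12(\alpha+\sqrt{\alpha^2+\alpha'^2})$. For $\alpha,\alpha'>0$ it is attained only where $g_1g_2\ne0$. Applying this to $\lambda$ on $\Ell_l$ gives
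\[
\max_{\Ell_l}\frac1{\tau_l}=\frac{\|P\|}2\,\sigma^{L+2l-2}\Big(\sqrt{3l(L-l)}+\sqrt{3l(L+2l)}\Big),
\]
which is \eqref{eq:explicit}.

Write points of the sphere as $(\omega\cos\vartheta,\sin\vartheta)$ with $|\omega|=1$. There $q_l$ is a positive multiple of $\sin\vartheta\cos^3\vartheta\,P(\omega)$. Up to the symmetry $z\mapsto-z$, a fastest solution keeps $\omega$ at a global maximum of $P$, and $\vartheta\to\pi/6$. The limit is a nondegenerate maximum of $q_l$ whenever $\omega$ is one of $P$.

(b) If $\beta=0$, then $\tau_*<\infty$ by (a). Otherwise apply an orthogonal map to the inputs, and to the first $n_0$ coordinates of each hidden layer, so that $\beta=|\beta|\be_1$. Put $u_l=U_l\be_1$. The flow keeps $w$ parallel to $\be_1$ and has the form $\dot M_l=\alpha(t)\,b_lu_{l-1}^T$. Here $\alpha(t)$ is a positive multiple of $|\beta|-w_1$, which stays positive because an equilibrium is not reached in finite time. Only entries with indices in $\{1,p\}$ change, and they are nonnegative and nondecreasing. Since $\be_p^Tb_1\ge\sigma^{L-1}$, both of these coordinates of $u_1$ are positive at $M^*$.

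Suppose every $Z_l$ is singular. Then $b_l$ is parallel to $u_l$ in every hidden layer, and both are nonzero because $b_l^Tu_l=|\beta|$. So $u_1$ is an eigenvector of $M_2^TM_2$ and of $M_1M_1^T$, and hence of their conserved difference. On the span of $\be_1$ and $\be_p$, this difference is $\operatorname{diag}(0,\sigma^2)$ if $L\ge3$ and $\operatorname{diag}(-\sigma^2,\sigma^2)$ if $L=2$. This contradicts the positivity of both coordinates. So some $\Ell_l$ contains a neighborhood of the origin. It then contains a point where $q_l>0$, and $\tau_*<\infty$.

If $P$ is a cube, then in suitable orthonormal coordinates $q_l$ is a positive multiple of $z_1^3z_p$. On the sphere it has exactly two critical points with positive value, and both are nondegenerate maxima. The direction of any solution that blows up converges to one of them.

(c) By Lemma \ref{lem:narrow}, $q_l$ and $Z_l$ depend continuously on the data. Since $\lambda_l$ is jointly continuous, nearby data have $\tau_*<\infty$, and their minimizers lie near the original ones. A nondegenerate maximum persists under small perturbations of $q_l$, and compact subsets of its basin of attraction remain in the perturbed basin. So (ND) holds for nearby data.
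\end{proof}

\begin{thebibliography}{99}

\bibitem{saxe} A. M. Saxe, J. L. McClelland and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.

\bibitem{pennington} J. Pennington, S. Schoenholz and S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry: theory and practice. NeurIPS, 2017.

\bibitem{hdx} W. Huang, W. Du and R. Y. D. Xu. On the neural tangent kernel of deep networks with orthogonal initialization. arXiv:2004.05867, 2020.

\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

\bibitem{lee} J. Lee, L. Xiao, S. Schoenholz, Y. Bahri, R. Novak, J. Sohl-Dickstein and J. Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.

\bibitem{martens} J. Martens. On the validity of kernel approximations for orthogonally-initialized neural networks. arXiv:2104.05878, 2021.

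\bibitem{day} H. Day, Y. Kahn and D. A. Roberts. Feature learning and generalization in deep networks with orthogonal weights. arXiv:2310.07765, 2023.

\bibitem{guillen} M. Guillen and J. E. Gerken. Criticality and saturation in orthogonal neural networks. arXiv:2605.06563, 2026.

\bibitem{hu} W. Hu, L. Xiao and J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. ICLR, 2020.

\bibitem{yaras} C. Yaras, P. Wang, W. Hu, Z. Zhu, L. Balzano and Q. Qu. The law of parsimony in gradient descent for learning deep linear networks. arXiv:2306.01154, 2023.

\bibitem{yanghu} G. Yang and E. J. Hu. Tensor Programs IV: feature learning in infinite-width neural networks. ICML, 2021.

\bibitem{clw} Z.-A. Chen, T. Luo and G. Wang. On multi-stage loss dynamics in neural networks: mechanisms of plateau and descent stages. arXiv:2410.20119, 2024.

\bibitem{rawal} D. Rawal and M. R. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288, 2026.

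\bibitem{chiefa} A. Chiefa, L. Del Debbio and R. Kenway. The proton structure one mode at a time: a Neural Tangent Kernel analysis of a DIS fit. arXiv:2610.36034, 2026.

\bibitem{kumar} A. Kumar. Awakening of the Buddha: subspace learning during population-loss plateaus. arXiv:2609.39408, 2026.

\bibitem{ge} R. Ge, Y. Ren, X. Wang and M. Zhou. Understanding deflation process in over-parametrized tensor decomposition. NeurIPS, 2021.

\bibitem{ren} Y. Ren, E. Nichani, D. Wu and J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.

\bibitem{lwa} Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

\bibitem{bah} B. Bah, H. Rauhut, U. Terstiege and M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. \emph{Information and Inference}, 11(1), 2022.

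\bibitem{meckes} E. S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

\bibitem{lyuli} K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

\end{thebibliography}
\end{document}
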